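# The price of redundant columns in Bayesian sparse reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Bhattacharya and Mallick avoid a prior on the rank in multiple-response regression by placing horseshoe priors on the columns of a full-rank factorization. Their rates concern fractional posteriors with a fixed number $q$ of responses. We show that these rates do not extend to the standard posterior when $q$ grows.

Let the errors be standard Gaussian, and let the true coefficient matrix have bounded entries, rank at most $r$ and at most $s$ nonzero rows. Suppose the design is standardized and its stable rank exceeds $r(q+s)$ by a logarithmic factor. At every such truth, and for every likelihood power $\alpha\in[1/2,1]$, the posterior has squared radius at least of order $q/(1-\alpha+q^{-1/2})$ in prediction norm. This is sharp up to logarithms when $r$ is bounded and $s=O(q)$. In that regime the squared error is, up to logarithms, $q$ for each fixed $\alpha<1$ and $q^{3/2}$ for the standard posterior.

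The posterior mean escapes this loss. For every design with column norms at most $\sqrt n$, and also at $\alpha=1$, its risk is at most $r(q+s)$ times a power of a logarithm. An exponentially small hyperprior scale restores the same rate for the whole posterior.

## 1 Introduction

Reduced-rank regression explains $q$ responses through a few linear combinations of $p$ predictors. Suppose the coefficient matrix has rank $r$ and $s$ nonzero rows. Penalized estimators attain squared prediction error $r(q+s)$ up to a logarithm, and this is the minimax order under sparse eigenvalue conditions (Bunea et al., 2012; Ma et al., 2020). Bayesian procedures can adapt to an unknown rank through an explicit prior on it (Han, 2021). A computationally more convenient route is to overfit the factorization and rely on shrinkage to remove the redundant columns (Bhattacharya and Dunson, 2011).

Rate results for the second route usually temper the likelihood. Alquier (2013) bounded the risk of the posterior mean for Gaussian factors with the likelihood raised to the power $1/2$. Chakraborty et al. (2016), henceforth CBM, used $q$ independent horseshoe columns and obtained the rate $qr+rs\log p$ for powers $\alpha<1$ and fixed $q$. They remarked that $q$ may be allowed to grow slowly. Their sampler runs at $\alpha=1$, which they connect to the theory by showing that, for fixed data, the fractional posterior tends to the standard one in total variation as $\alpha\to1$. Halverson et al. (2026) also pass from fractional to standard posteriors, in a sketched version of the model. Mauri and Dunson (2026) let an overfitted factor dimension grow, but condition on spectral estimates and tune the shrinkage from the data.

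Fractional and standard posteriors are known to differ for the specially constructed prior of Barron et al. (1999); see Bhattacharya et al. (2019) and L'Huillier et al. (2023). A posterior can also be suboptimal while its mean is optimal, as Castillo and Mismer (2018) showed for an empirical Bayes spike-and-slab procedure. In factor models, Ma and Liu (2020) found that diffuse slabs inflate the loadings. We know of no earlier lower bound on the cost of redundant columns in the present model, and of no risk bound for the untempered mean under the CBM prior.

In this article we prove both. The lower bound has a simple explanation. Integrate out the Gaussian factor, and consider a redundant column whose fitted vector has small squared length $t$. It adds about $qt$ to the squared error of a posterior draw, but lowers the log marginal likelihood by only about $(1-\alpha)qt+qt^2$. The half-Cauchy density is flat near zero, so the column grows until this cost is of order one. At $\alpha=1$ the linear term vanishes, and each of about $q$ columns contributes $\sqrt q$. The posterior mean pays only the quadratic term.

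The upper bound rests on a property of horseshoe sums that needs no condition on the design: with exponentially high probability, such a sum has a sparse unbiased approximation with small relative error.

## 2 Model and prior specification

We observe
$$Y=XC_0+Z,$$
where $X\in\mathbb R^{n\times p}$ is fixed with columns $X_j$, and $Z\in\mathbb R^{n\times q}$ has independent $\mathrm N(0,1)$ entries. The error covariance is thus known, as in the prediction-risk theorem of CBM.

The prior sets $C=BA^{\mathrm T}$ with $B\in\mathbb R^{p\times q}$ and $A\in\mathbb R^{q\times q}$, where, independently,
$$a_{kh}\sim \mathrm N(0,1),\qquad b_{jh}=\tau_h\xi_{jh},\qquad \xi_{jh}=\lambda_{jh}g_{jh},$$
$$g_{jh}\sim\mathrm N(0,1),\qquad \lambda_{jh}\sim \mathrm{Ca}_+(0,1),\qquad \tau_h\sim\mathrm{Ca}_+(0,\gamma).$$
Here $\mathrm{Ca}_+(0,\gamma)$ is the half-Cauchy law with scale $\gamma$, and we call $\xi_{jh}$ a standard horseshoe variable. The CBM prior has $\gamma=1$.

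Write $\Pi$ for the prior and
$$\Pi_\alpha(dC\mid Y)\propto \exp\{-\alpha\|Y-XC\|_F^2/2\}\,\Pi(dC),\qquad \alpha\in[1/2,1].$$
The standard posterior is $\Pi_1$. Let $\overline\Theta_\alpha$ be the mean of $XC$ under $\Pi_\alpha(\cdot\mid Y)$, and let $E_0$ denote expectation under $C_0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3 Concentration results

We begin with the property of the horseshoe that enters both bounds. For vectors $v_1,\dots,v_N$ in a Euclidean space, put $V_J=\operatorname{span}(v_i:i\in J)$ and
$$\rho_k(\delta)=\min_{|J|\le k}\ \sum_{i=1}^N\min\{1,\operatorname{dist}(v_i,V_J)/\delta\}.$$

**Lemma 3.1.** *Let $u=\sum_i\xi_iv_i$ with independent standard horseshoe coefficients. Fix a vector $\theta$ and an integer $k\ge1$.*

*(a) If $\rho_k(\delta)\ge7k$, then $\Pr(\|u-\theta\|^2\le k\delta^2/25)\le2e^{-k}$.*

*(b) On an event of probability at least $1-3e^{-k}$, the following holds for every $\varepsilon\in(0,1]$. There is an auxiliary random vector $\xi'$, with expectation denoted $E'$, such that $u'=\sum_i\xi_i'v_i$ satisfies*
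$$E'u'=u,\qquad E'\|u'-u\|^2\le\varepsilon\|u-\theta\|^2,\qquad E'\#\{i:\xi_i'\ne0\}\lesssim k\log^2(eN)/\varepsilon .$$

The proof is in the supplementary material. Our assumptions are as follows.

**Assumption 1 (True coefficient matrix).** $C_0$ has rank at most $r$, at most $s$ nonzero rows, and entries at most $T$ in absolute value, where $1\le r\le q$, $s\ge1$ and $T\ge1$.

Throughout, set
$$R=r(q+s),\qquad L=\log(3npqT),\qquad \psi_\alpha=\frac{q}{1-\alpha+q^{-1/2}}.$$

**Assumption 2 (Design matrix).** $\|X_j\|^2\le n$ for all $j$.

**Assumption 3 (Stable rank).** $\|X_j\|^2=n$ for all $j$, and $n_X=\|X\|_F^2/\|X\|_2^2\ge c_1RL$ for a sufficiently large absolute constant $c_1$.

Assumption 3 is needed only for the lower bound. Orthogonal designs have $n_X=p$, and standardized Gaussian designs with independent entries have $n_X\asymp\min(n,p)$ with high probability. For the latter with $p\ge n$, the assumption is the sample size condition $n\gtrsim RL$. It excludes designs dominated by a common factor.

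**Theorem 3.2.** *Suppose Assumptions 1 and 3 hold, $\gamma\in[1/p,1]$ and $\alpha\in[1/2,1]$. For every measurable $\widehat\Theta=\widehat\Theta(Y)\in\mathbb R^{n\times q}$ and every $\epsilon\ge q^{-1/2}$,*
$$E_0\,\Pi_\alpha\big(\|XC-\widehat\Theta\|_F^2\le\epsilon\,\psi_\alpha\mid Y\big)\lesssim\sqrt\epsilon .$$

The bound holds at every truth in the class and around every center, including $XC_0$. Since $\psi_1=q^{3/2}$, the standard posterior misses the rate $qr+rs\log p$ whenever $q^{3/2}$ is of larger order. For fixed $r,s$ and $p$ polynomial in $n$, this happens once $q/(\log n)^{2/3}\to\infty$. There is no conflict with the theorems of CBM, in which $q$ is fixed.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, $\gamma\in[e^{-16qL},1]$ and $\alpha\in[1/2,1]$. Then*
$$E_0\|\overline\Theta_\alpha-XC_0\|_F^2\lesssim RL^8 .$$
*Moreover, for an absolute constant $c_2$, and reading $1/0$ as $\infty$,*
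$$E_0\,\Pi_\alpha\Big[\|XC-XC_0\|_F^2>c_2\min\Big\{\frac{RL}{1-\alpha},\ RL^8+qR^{1/2}L^4\Big\}\ \Big|\ Y\Big]\lesssim e^{-RL}.$$

The term $RL/(1-\alpha)$ comes from the prior mass argument of Bhattacharya et al. (2019). The new content is the pair of bounds that hold uniformly up to $\alpha=1$. We have not optimized the powers of $L$.

### 3.1 Fractional and standard posteriors

For truths of low complexity, the two theorems match at every $\alpha$.

**Corollary 3.4.** *Consider a sequence of problems satisfying Assumptions 1 and 3, with $\gamma\in[1/p,1]$, $\alpha\in[1/2,1]$, $q\to\infty$, $r=O(1)$ and $s=O(q)$.*

*(a) For some constant $c$ and every sequence $\epsilon\to0$,*
$$E_0\,\Pi_\alpha\big(\epsilon\psi_\alpha\le\|XC-XC_0\|_F^2\le cL^8\psi_\alpha\mid Y\big)\to1 .$$

*(b) If $(1-\alpha)\sqrt q/L\to\infty$, then $\sup_E|\Pi_\alpha(E\mid Y)-\Pi_1(E\mid Y)|\to1$ in probability.*

Suppose, for example, that $n,p,T$ are polynomial in $q$ and $\alpha=1-q^{-\beta}$ with $\beta>0$. A posterior draw then has squared error $q^{1+\min(\beta,1/2)+o(1)}$, while the posterior mean has risk at most $q^{1+o(1)}$. Thus the factor $(1-\alpha)^{-1}$ in fractional posterior bounds is attained by this prior, up to logarithms, until $1-\alpha$ reaches $q^{-1/2}$.

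At $\alpha=1$, a credible ball of any fixed level has a radius that exceeds the error of the posterior mean by a factor of at least $q^{1/4-o(1)}$. Comparisons of point estimates, such as those reported by CBM, therefore need not reveal the difference between the posteriors.

Theorem 3.2 shows that lowering the hyperprior scale to $1/p$ does not help. A scale that charges each active column for its $q$ free parameters does.

**Theorem 3.5.** *Suppose Assumptions 1 and 2 hold, $\gamma=e^{-16qL}$ and $\alpha\in[1/2,1]$. For an absolute constant $c_3$,*
$$E_0\,\Pi_\alpha\big(\|XC-XC_0\|_F^2>c_3RL^4\mid Y\big)\lesssim e^{-RL}.$$

This choice of $\gamma$ uses neither $r$ nor $s$. We leave open the case of unknown error covariance, and the gap between $q^{3/2}$ and $qR^{1/2}$ when $R$ is much larger than $q$.

## Appendix

Lemmas S1–S4 and the Gaussian bounds (S.1)–(S.2) are in the supplementary material. Write $\Theta=XC$, $\Theta_0=XC_0$, $\Delta=\Theta-\Theta_0$ and $Z=Y-\Theta_0$. Let $K=\lceil c_0RL\rceil$, with $c_0\ge16$ the absolute constant of Lemma S2.

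We use two joint laws of the data and the parameters.

- Under $\mathbb P$, the data follow the true model and the parameters are drawn from $\Pi_\alpha(\cdot\mid Y)$.
- Under $\mathbb Q$, the parameters are drawn from $\Pi$ and $Z=\alpha\Delta+Z^*$, with $Z^*$ an independent standard Gaussian matrix.

Call an event *negligible* if its $\mathbb P$-probability is $\lesssim e^{-K}$. By Lemma S3, every event with $\mathbb Q$-probability $\lesssim e^{-3K}$ is negligible. This includes events about the parameters alone that have prior probability $\lesssim e^{-3K}$.

Let $U=\sqrt\alpha XB$, with columns $u_h$, and put
$$W=UU^{\mathrm T},\qquad S=I+W,\qquad H=WS^{-1}.$$
Integrating out the Gaussian matrix $A$ gives three facts.

**(F1)** Under $\mathbb P$, given $(B,Y)$, the columns of $\Theta-HY$ are independent $\mathrm N(0,H/\alpha)$.

**(F2)** The posterior density of $B$ and its hyperparameters, relative to their prior, is proportional to $(\det S)^{-q/2}\exp\{-\alpha\operatorname{tr}(Y^{\mathrm T}S^{-1}Y)/2\}$.

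**(F3)** Under $\mathbb Q$, given $B$, the columns of $Y-(1-\alpha)\Theta_0$ are independent $\mathrm N(0,I+\alpha W)$.

### Proof of Theorem 3.2

We may assume $\epsilon\le1/16$. Put $t_*=\{2q(1-\alpha)+2\sqrt q\}^{-1}$, so that $\psi_\alpha=2q^2t_*$. The leverages $t_h=u_h^{\mathrm T}S^{-1}u_h$ sum to $\operatorname{tr}H$. As in the cavity method, we study one column given all the others, and show that $t_h$ is rarely much smaller than $t_*$.

**Step 1: the conditional likelihood.** Fix $h$ and the other columns of $B$. Define
$$S_-=S-u_hu_h^{\mathrm T},\qquad v=\sum_j\xi_{jh}X_j,\qquad \kappa=v^{\mathrm T}S_-^{-1}v,$$
$$\hat v=\kappa^{-1/2}S_-^{-1/2}v,\qquad y=\alpha\|Y^{\mathrm T}S_-^{-1/2}\hat v\|^2 .$$
None of these depends on $\tau_h$, and $t=t_h$ satisfies $t/(1-t)=\alpha\tau_h^2\kappa$. By (F2) and the rank-one update formulas, the conditional likelihood of column $h$ is proportional to $(1-t)^{q/2}e^{ty/2}$. For $t\le t_*$ we have $t\le1/2$ and $qt^2\le1/4$. Hence
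$$(1-t)^{q/2}e^{ty/2}\asymp e^{t(y-q)/2},\qquad 0\le t\le t_*. \tag{1}$$

**Step 2: prior estimates.** In this step, probabilities refer to the prior of column $h$. Put $\sigma=p\sqrt n$. A subspace $V$ of dimension at most $n_X/2$ satisfies
$$\sum_j\operatorname{dist}(X_j,V)^2\ge np-\dim(V)\|X\|_2^2\ge np/2 .$$
Each distance is at most $\sqrt n$, so $\sum_j\operatorname{dist}(X_j,V)\ge\sigma/2$.

Let $Q$ project onto the orthogonal complement of the other columns of $U$. Then $\kappa\ge\|Qv\|^2$. For large $c_1$, Assumption 3 gives $14700K\le n_X\le\min(n,p)$. For $k\le3K$ we therefore have $q+k\le n_X/2$ and $\delta=\sigma/(14k)\ge\sqrt n$. The vectors $QX_j$ thus satisfy $\rho_k(\delta)\ge7k$, and Lemma 3.1(a) gives
$$\Pr\{\kappa\le\sigma^2/(4900k)\}\le2e^{-k},\qquad k=1,\dots,3K. \tag{2}$$

Let $\mathcal A=\{\kappa>\sigma^2/(14700K)\}$. Its complement is negligible by (2). Summing (2) over the shells between consecutive thresholds yields
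$$E(\kappa^{-1/2}1_{\mathcal A})\lesssim1/\sigma. \tag{3}$$
On $\mathcal A$ we have $\gamma^2\kappa\ge n/(14700K)\ge1$, so $t\le1/2$ forces $\tau_h^2\le2\gamma^2$. The density of $\tau_h$ is of order $1/\gamma$ on this range. Changing variables, the prior density of $t$ given $v$ satisfies
$$\pi(t\mid v)\asymp\gamma^{-1}(\kappa t)^{-1/2}\quad\text{on }\mathcal A,\qquad 0<t\le1/2. \tag{4}$$

Next let $\mathcal B=\{\max_j\lambda_{jh}\le10p\}$ and
$$\mathcal G=\mathcal B\cap\{\sigma^2/14700<\kappa\le100\sigma^2\}\subset\mathcal A.$$
The half-Cauchy density gives $\Pr(\mathcal B^c)\le0.07$ and $E(vv^{\mathrm T}1_{\mathcal B})\preceq7pXX^{\mathrm T}$. Since $\kappa\le\|v\|^2$, Markov's inequality gives $\Pr(\mathcal B,\ \kappa>100\sigma^2)\le0.07$. Together with (2) at $k=3$, this shows $\Pr(\mathcal G)\ge3/4$.

The matrix $M=E(\hat v\hat v^{\mathrm T}\mid\mathcal G)$ depends only on the other columns, and
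$$\operatorname{tr}M=1,\qquad \|M\|_F^2\le\|M\|_2\lesssim p\|X\|_2^2/\sigma^2=1/n_X. \tag{5}$$

**Step 3: the average of $y$.** Hold $Y$ fixed and average $y$ over the prior conditioned on $\mathcal G$. The result is
$$\bar y=\alpha\operatorname{tr}(G^{\mathrm T}MG),\qquad G=S_-^{-1/2}Y.$$
By (F3), under $\mathbb Q$ and given $B$, the columns of $G$ are independent Gaussian vectors with covariance $S_-^{-1/2}(I+\alpha W)S_-^{-1/2}\succeq\alpha I$. Apply (S.1) with $x=3K$, and then use (5) with $c_1$ large. Outside a negligible event,
$$\bar y\ge\alpha^2\{q-2(3qK)^{1/2}\|M\|_F\}\ge\alpha^2q-\sqrt q\ge q-1/t_* . \tag{6}$$
Whether (6) holds depends only on $Y$ and the other columns.

**Step 4: the leverage of one column.** Fix $Y$ and the other columns so that (6) holds. Taking expectation over the prior of column $h$, define
$$f(t)=E\{\kappa^{-1/2}1_{\mathcal A}\,e^{t(y-q)/2}\}.$$
Restricting to $\mathcal G$ and using Jensen's inequality gives $f(t)\ge(3/40)e^{-1/2}/\sigma$ for $t\le t_*$. By (3), $f(0)\lesssim f(t)$ on this range. Since $f$ is convex,
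$$f(t)\le\max\{f(0),f(t')\}\lesssim f(t'),\qquad 0\le t\le t'\le t_* .$$
By (1) and (4), the conditional posterior probability of $\mathcal A\cap\{t_h\le8\epsilon t_*\}$ is at most a constant times
$$\frac{\int_0^{8\epsilon t_*}t^{-1/2}f(t)\,dt}{\int_{t_*/2}^{t_*}t^{-1/2}f(t)\,dt}\lesssim\sqrt\epsilon .$$
Consequently $\mathbb P(t_h\le8\epsilon t_*)\lesssim\sqrt\epsilon+e^{-K}$.

**Step 5: summing over columns.** Apply Markov's inequality to the number of $h$ with $t_h\le8\epsilon t_*$. It gives
$$\mathbb P(\operatorname{tr}H\le4\epsilon qt_*)\lesssim\sqrt\epsilon+e^{-K}.$$
Off this event, $q\operatorname{tr}H>2\epsilon\psi_\alpha$. By (F1), (S.1) and $\|H\|_F^2\le\operatorname{tr}H$,
$$\mathbb P\big(\|\Theta-\widehat\Theta\|_F^2<q\operatorname{tr}H/2\mid B,Y\big)\le e^{-q\operatorname{tr}H/16}.$$
The probability in the theorem is therefore $\lesssim\sqrt\epsilon+e^{-K}+e^{-\epsilon\psi_\alpha/8}$. Since $K\ge q$ and $\epsilon\psi_\alpha\ge2\sqrt q/3$, the last two terms are $\lesssim q^{-1/4}\le\sqrt\epsilon$. ∎

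### Proof of Theorem 3.3

For $\alpha<1$, Lemma S3 shows directly that $\{\|\Delta\|_F^2>12K/(1-\alpha)\}$ is negligible. It remains to prove the bounds that are uniform in $\alpha$.

Let $d=\min\{n,q,\lceil48K/q\rceil\}$, so that $qd\le49K$. Write $\|\Delta\|_{(d)}^2$ for the sum of the $d$ largest squared singular values of $\Delta$. Let $P$ project onto $d$ leading eigenvectors of $W$, and put
$$P^\perp=I-P,\qquad W_*=P^\perp W,\qquad \omega=\|W_*\|_F .$$
We show that, outside a negligible event,
$$\|\Delta\|_{(d)}^2\lesssim KL^3,\qquad \|W_*\|_2\lesssim L^3,\qquad q\omega^2\lesssim KL^7 . \tag{7}$$

**Step 1: the leading singular values of $\Delta$.** Let $\mathcal F$ be a $1/2$-net of the operator-norm unit ball of $\mathbb R^{q\times d}$, with at most $5^{qd}$ elements. Then
$$\|\Delta\|_{(d)}=\max_{\|F\|_2\le1}\|\Delta F\|_F\le2\max_{F\in\mathcal F}\|\Delta F\|_F .$$

Condition on $A$, with columns $a_h$, and on the $\tau_h$. For each $F\in\mathcal F$, apply Lemma 3.1(b) to the $pq$ matrices $\tau_hX_ja_h^{\mathrm T}F$, with $\theta=\Theta_0F$, $k=3K+2qd$ and $\varepsilon=1/12$. The total failure probability is at most $3e^{-3K}$. Otherwise, Markov's inequality for the auxiliary randomness gives, for each $F$, a matrix $B'$ with at most $m\lesssim KL^2$ nonzero entries such that
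$$D=(XB'A^{\mathrm T}-\Theta_0)F\quad\text{satisfies}\quad\|D-\Delta F\|_F\le\|\Delta F\|_F/2 .$$
If $\Delta F\ne0$, the cosine of the angle between $D$ and $\Delta F$ is thus at least $\sqrt3/2$.

Fix $F$ and the support of $B'$. The entries of $D$ are then polynomials of degree at most two in at most $m+qd$ variables, namely the nonzero entries of $B'$ and the entries of $A^{\mathrm T}F$. Divide $D$ by its largest absolute entry. For each position and sign of that entry, apply Lemma S1 with $\eta=(8\sqrt{nd})^{-1}$. After normalization, this gives a $1/4$-net of the possible directions $D/\|D\|_F$.

Collect the matrices $D^\circ F^{\mathrm T}$ over all $F$, all supports and all net points $D^\circ$. We obtain a deterministic set $\mathcal N$ in the Frobenius unit ball with $\log|\mathcal N|\lesssim KL^3$. Outside a negligible event,
$$\max_{G\in\mathcal N}\langle G,\Delta\rangle\ge\|\Delta\|_{(d)}/4 .$$

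Let $G_*$ attain this maximum. It is a function of the parameters, so under $\mathbb Q$,
$$\langle G_*,Z\rangle\ge\alpha\langle G_*,\Delta\rangle-\sqrt{6K}$$
with probability at least $1-e^{-3K}$. Under the true model, $\max_{G\in\mathcal N}\langle G,Z\rangle\lesssim(KL^3)^{1/2}$ with probability at least $1-e^{-K}$. Both exceptional events are negligible, and the first bound in (7) follows.

**Step 2: the operator norm of $W_*$.** If $d=\min(n,q)$, then $W_*=0$. Otherwise $qd\ge48K$. Let $w_d$ be the $d$th largest eigenvalue of $W$. Under the prior, given $B$, the columns of $\Delta$ are independent Gaussian vectors with covariance $W/\alpha\succeq w_dP$. By (S.1) with $x=qd/16$, we have $\|P\Delta\|_F^2\ge w_dqd/2$ with probability at least $1-e^{-3K}$.

Since $\|P\Delta\|_F\le\|\Delta\|_{(d)}$, Step 1 gives $\|W_*\|_2\le w_d\le\Lambda$ outside a negligible event, where $\Lambda\ge1$ is an absolute constant times $L^3$. Thus $W_*$ belongs to $\mathcal W=\{M:0\preceq M\preceq\Lambda I\}$.

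**Step 3: a sparse approximation of $W_*$.** For $\mathcal T\subset\{1,\dots,q\}$, let $Q_{\mathcal T}$ project onto the orthogonal complement of $\{u_h:h\in\mathcal T\}$. Condition on those columns and on all the $\tau_h$. For $h\notin\mathcal T$, apply Lemma 3.1(b) with $\theta=0$ to
$$Q_{\mathcal T}u_h=\sum_j\xi_{jh}\sqrt\alpha\,\tau_hQ_{\mathcal T}X_j .$$
Let $k_h$ be the least $k$ for which the event of that lemma occurs. The $k_h$ are conditionally independent and $\Pr(k_h>k)\le3e^{-k}$, so $Ee^{k_h/2}\le10$. Except with prior probability $20^qe^{-6K}\le e^{-3K}$, we therefore have $\sum_{h\notin\mathcal T}k_h\le12K$ for all $\mathcal T$ simultaneously.

Now choose $\mathcal T$ by Lemma S4 and write $Q=Q_{\mathcal T}$. Then $|\mathcal T|\lesssim dL$ and
$$\sum_h\|Qu_h\|^4\le32\sum_h\|P^\perp u_h\|^4\le32\|U^{\mathrm T}P^\perp U\|_F^2=32\omega^2 .$$
Independently for each $h\notin\mathcal T$, draw two independent coefficient vectors from Lemma 3.1(b) with $k=k_h$ and $\varepsilon=10^{-6}$. Apply them to the vectors $\sqrt\alpha\,\tau_hX_j$, and call the resulting sums $u_h'$ and $u_h''$. Set
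$$W'=\frac12\sum_{h\notin\mathcal T}\big(u_h'u_h''^{\mathrm T}+u_h''u_h'^{\mathrm T}\big),\qquad \Xi=Q(W'-W)Q .$$
Both $Qu_h'$ and $Qu_h''$ are unbiased for $Qu_h$, so independence gives
$$E'\|\Xi\|_F^2\le\{(1+\varepsilon)^2-1\}\sum_h\|Qu_h\|^4\le96\varepsilon\omega^2 .$$
Hence some realization uses $\lesssim KL^2$ nonzero coefficients in total and has $\|\Xi\|_F\le\omega/20$. Moreover,
$$\operatorname{rank}(W'-W_*-\Xi)\le2|\mathcal T|+d\lesssim dL .$$

This low-rank error may be arbitrarily large in norm, so we pass to resolvents. For real symmetric $M$ let $\mathcal R(M)=\Lambda^2(M+\mathrm i\Lambda I)^{-1}$. Then $\|\mathcal R(M)\|_2\le\Lambda$ and
$$\mathcal R(M_1)-\mathcal R(M_2)=\Lambda^{-2}\mathcal R(M_1)(M_2-M_1)\mathcal R(M_2).$$
Thus $\mathcal R$ is 1-Lipschitz in Frobenius norm and preserves the rank of differences. It follows that
$$\|\mathcal R(W')-\mathcal R(W_*)\|_F\le\omega/20+2\Lambda(2|\mathcal T|+d)^{1/2}. \tag{8}$$
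Solving the same identity for $M_2-M_1$ gives
$$\|M_1-M_2\|_F\le2\|\mathcal R(M_1)-\mathcal R(M_2)\|_F,\qquad M_1,M_2\in\mathcal W. \tag{9}$$

Fix the supports, and regard the coefficients of the $X_j$ in $u_h'$ and $u_h''$ as variables. The real and imaginary parts of the entries of $\mathcal R(W')/\Lambda$ are rational functions of degree at most $4n$, with values in $[-1,1]$. Lemma S1 and a union over supports give a deterministic Frobenius 1-net of all possible $\mathcal R(W')$, with log-cardinality $\lesssim KL^3$.

For each net point, choose an element of $\mathcal W$ whose image under $\mathcal R$ is nearest to it, and call the resulting set $\mathcal M$. By (8) and (9), the element $W^\circ$ of $\mathcal M$ nearest to $W_*$ satisfies
$$\|W^\circ-W_*\|_F\le\omega/5+c\Lambda\sqrt{dL} \tag{10}$$
for an absolute constant $c$.

**Step 4: the Frobenius norm of $W_*$.** If $\omega\le4c\Lambda\sqrt{dL}$, the last bound in (7) holds. Otherwise (10) gives $\|W^\circ-W_*\|_F\le\omega/2$. Hence $\|W^\circ\|_F\le2\omega$ and $\operatorname{tr}(W^\circ W_*)\ge\omega^2/2$.

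Let $\zeta=\operatorname{tr}(Z^{\mathrm T}W^\circ Z)-q\operatorname{tr}W^\circ$. Under the true model, apply (S.2) to every element of $\mathcal M$ with $x=K+\log|\mathcal M|$. Outside a negligible event,
$$\zeta\lesssim\omega(qKL^3)^{1/2}+\Lambda KL^3 .$$
On the other hand, $W^\circ$ is a function of $B$. Under $\mathbb Q$, use (F3) and (S.1) with $\Sigma=I+W_*/2$ and $x=3K$. Outside a negligible event,
$$\zeta\ge q\omega^2/4-8\Lambda\omega(3qK)^{1/2}.$$
Together these give $q\omega^2\lesssim\omega L^3(qK)^{1/2}+KL^6$, and so $q\omega^2\lesssim KL^6$. This completes (7).

**Step 5: the conditional mean.** Decompose
$$HY-\Theta_0=P\Delta+P(HY-\Theta)-P^\perp\Theta_0+P^\perp HY .$$
We bound each term outside a negligible event.

The first term has squared norm $\lesssim KL^3$ by (7). The second has squared norm $\lesssim qd+K$ by (F1) and (S.2).

For the third, let $P_0$ project onto the row space of $\Theta_0$, which has dimension at most $\min(r,n)\le d$. Then $P^\perp\Theta_0=P^\perp\Theta P_0-P^\perp\Delta P_0$, so
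$$\|P^\perp\Theta_0\|_F^2\lesssim\Lambda\|A^{\mathrm T}P_0\|_F^2+\|\Delta\|_{(d)}^2\lesssim KL^3 .$$
Here we used that, under the prior, $\|A^{\mathrm T}P_0\|_F^2$ is chi-squared with at most $qr\le K$ degrees of freedom.

The fourth term equals $(1-\alpha)HP^\perp\Theta_0+P^\perp H\{Y-(1-\alpha)\Theta_0\}$, and its first part has just been bounded. By (F3), under $\mathbb Q$ the second part has independent centered Gaussian columns given $B$. Their covariance has eigenvalues at most $w^2/(1+w)$, where $w$ ranges over the eigenvalues of $W_*$. By (S.2), the squared norm of this part is $\lesssim q\omega^2+\Lambda K$.

Altogether, outside a negligible event,
$$\|HY-\Theta_0\|_F^2\lesssim KL^7 . \tag{11}$$

**Step 6: conclusion.** We always have $\|HY-\Theta_0\|_F\le\|Z\|_F+\|\Theta_0\|_F$, and the right side has fourth moment $\lesssim e^{4L}$. By (F1), $\overline\Theta_\alpha$ is the posterior mean of $HY$. Jensen's inequality, (11) and the Cauchy–Schwarz inequality give
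$$E_0\|\overline\Theta_\alpha-\Theta_0\|_F^2\lesssim KL^7+e^{2L-K/2}\lesssim RL^8 .$$

Finally, $\operatorname{tr}H\le d+\operatorname{tr}W_*\le d+\sqrt q\,\omega$. By (F1), (S.2) and (7), outside a negligible event,
$$\|\Theta-HY\|_F^2\lesssim q\operatorname{tr}H+K\lesssim K+q(KL^7)^{1/2}.$$
Combining this with (11) proves the theorem. ∎

### Proof of Corollary 3.4

Here $R=O(q)$. The lower bound in (a) is Theorem 3.2, applied with $\max(\epsilon,q^{-1/2})$. For the upper bound, use the first term of the minimum in Theorem 3.3 when $1-\alpha\ge q^{-1/2}$, and the second otherwise.

For (b), choose $\epsilon\to0$ so slowly that $qL/(1-\alpha)=o(\epsilon q^{3/2})$. The event $\{\|\Delta\|_F^2\le\epsilon q^{3/2}\}$ then has $\Pi_\alpha$-probability tending to one and $\Pi_1$-probability tending to zero. ∎

### Proof of Theorem 3.5

Let $\eta=e^{-4L}$, and call column $h$ active if $\max_j|b_{jh}|>\eta$. Splitting on whether $\tau_h>\sqrt\gamma$ shows that this has prior probability at most $\sqrt\gamma(1+p/\eta)\le e^{-3qL}$. With $m=\lceil3K/q\rceil$, the prior probability of $m$ or more active columns is at most $(qe^{-3qL})^m\le e^{-3K}$. Also, $\|A\|_F^2\lesssim q^2+K$ outside a negligible event.

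Let $\Delta_2$ be the contribution of the inactive columns to $XBA^{\mathrm T}$. Then
$$\|\Delta_2\|_F\le\sqrt{np}\,\eta\sqrt{pq}\,\|A\|_F\le\|A\|_F/q\lesssim\sqrt K.$$
The matrix $\Delta-\Delta_2$ has rank at most $\min(n,q,m+r)\le d$. By the Eckart–Young theorem and (7),
$$\|\Delta\|_F^2\le\|\Delta\|_{(d)}^2+\|\Delta_2\|_F^2\lesssim KL^3\lesssim RL^4 .\qquad∎$$

# Supplementary material

## Convention and standard tools

For $x>0$, the half-Cauchy and horseshoe laws satisfy
$$\Pr(\lambda\ge x)\ge\tfrac12\min(1,1/x),\qquad \Pr(|\xi|>x)\le1/x.$$
The horseshoe density at $x$ is $\gtrsim(1+x^2)^{-1}$, as one sees by restricting $\lambda$ to $[a,2a]$ with $a=\max(1,|x|)$.

Let $M\succeq0$ and $\Sigma\succeq0$, and put $\Gamma=\Sigma^{1/2}M\Sigma^{1/2}$. Suppose $G$ has $q$ independent Gaussian columns with arbitrary means and covariances $\succeq\Sigma$. Then, with probability at least $1-e^{-x}$,
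$$\operatorname{tr}(G^{\mathrm T}MG)\ge q\operatorname{tr}\Gamma-2\sqrt{qx}\,\|\Gamma\|_F . \tag{S.1}$$
If the columns are $\mathrm N(0,\Sigma)$, then, with probability at least $1-e^{-x}$,
$$\operatorname{tr}(G^{\mathrm T}MG)\le q\operatorname{tr}\Gamma+2\sqrt{qx}\,\|\Gamma\|_F+2x\|\Gamma\|_2\le2q\operatorname{tr}\Gamma+3x\|\Gamma\|_2 . \tag{S.2}$$
These are Lemma 1 of Laurent and Massart (2000). The extension of (S.1) to nonzero means and larger covariances follows from Anderson's (1955) inequality.

**Lemma S1.** *Let $f=(P_i/Q_i)_{i\le N}$, where $P_i,Q_i$ are real polynomials of degree at most $D$ in $m$ variables, and let $0<\eta\le1$. The set of values of $f$ lying in $[-1,1]^N$ contains a sup-norm $\eta$-net of size at most $(100DN/\eta)^m$.*

*Proof.* A family of $N'$ such polynomials takes at most $(8eDN')^m$ sign patterns in $\{-,0,+\}^{N'}$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply this to the at most $4N/\eta$ polynomials $Q_i$ and $P_i-l\eta Q_i$, with $l$ an integer and $|l|\le1/\eta$. Two values in $[-1,1]^N$ with the same pattern differ by at most $\eta$ in each coordinate. ∎

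## S.1 Proof of Lemma 3.1

(a) Scan $i=1,\dots,N$. Accept $i$ if $\lambda_i\operatorname{dist}(v_i,V)\ge\delta$, where $V$ is the span of the vectors accepted so far. Let $\pi_i$ be the conditional probability of accepting $i$, and let $N_a$ be the total number accepted. Successive conditioning gives
$$E\exp\Big\{-N_a+(1-e^{-1})\sum_i\pi_i\Big\}\le1 .$$
We have $\pi_i\ge\frac12\min\{1,\operatorname{dist}(v_i,V)/\delta\}$, and $V$ is contained in the final span. On $\{N_a<k\}$ it follows that $\sum_i\pi_i\ge\rho_k(\delta)/2\ge7k/2$. Hence $\Pr(N_a<k)\le e^{-k}$.

On $\{N_a\ge k\}$, condition on all the $\lambda_i$, and on all the $g_i$ except those of the first $k$ accepted indices. Then $u$ is Gaussian on a $k$-dimensional affine subspace. By Gram–Schmidt orthogonalization, its density there is at most $(2\pi\delta^2)^{-k/2}$. A $k$-dimensional ball of squared radius $k\delta^2/25$ has volume at most $(2\pi e\delta^2/25)^{k/2}$. The conditional probability of the event in (a) is therefore at most $(e/25)^{k/2}\le e^{-k}$.

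(b) Suppose first that $\rho_k(\delta)<7k$ for all $\delta>0$. Taking $\delta$ small shows that at most $8k$ of the $v_i$ span all of them, and we can take $u'=u$.

Otherwise, by continuity, there is $\delta$ with $\rho_k(\delta)=7k$. Let $J$ attain the minimum, and put
$$d_i=\operatorname{dist}(v_i,V_J),\qquad a_i=\min(1,d_i/\delta),\qquad \ell=\log(eN).$$
The tail bound for $\xi$ gives $E\min(1,|\xi_i|d_i/\delta)\le a_i\log(e/a_i)$. By concavity, these bounds sum to at most $7k\ell$. Chernoff's inequality and part (a) show that, with probability at least $1-3e^{-k}$,
$$\sum_i\min(1,|\xi_i|d_i/\delta)\le14k\ell,\qquad \|u-\theta\|^2\ge k\delta^2/25 .$$

On this event we use Maurey's sampling argument (Pisier, 1981). Put $\delta'=\varepsilon\delta/(350\ell)$ and $p_i=\min(1,|\xi_i|d_i/\delta')$, so that $\sum_ip_i\le14k\ell\delta/\delta'$. Let $I_i$ be independent Bernoulli$(p_i)$ variables, let $P_J$ project onto $V_J$, and set
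$$u'=P_Ju+\sum_{i:\,p_i>0}\frac{I_i}{p_i}\,\xi_i(v_i-P_Jv_i).$$
Then $E'u'=u$ and
$$E'\|u'-u\|^2\le\delta'^2\sum_ip_i\le\varepsilon k\delta^2/25\le\varepsilon\|u-\theta\|^2.$$
The vector $u'$ is a combination of the $v_i$ with $i\in J$ or $I_i=1$. Their expected number is at most $k+4900k\ell^2/\varepsilon$. ∎

## S.2 Prior concentration results

The next lemma is a version of the prior concentration bound of CBM, with the dependence on $q$ made explicit.

**Lemma S2.** *Under Assumptions 1 and 2, and for $\gamma\in[e^{-16qL},1]$, we have $\Pi(\|\Delta\|_F\le1)\ge e^{-c_0RL}$ for an absolute constant $c_0$.*

*Proof.* Write $C_0=B_0A_0^{\mathrm T}$, where the first $r$ columns of $A_0\in\mathbb R^{q\times q}$ are orthonormal, the others vanish, and $B_0=C_0A_0$. Then $B_0$ has at most $rs$ nonzero entries, each at most $T\sqrt q$ in absolute value. With $\eta=e^{-4L}$, impose three conditions.

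1. For $h\le r$, the entries of $a_h$ are within $\eta$ of those of the $h$th column of $A_0$. For $h>r$, $\|a_h\|^2\le2q$. This has probability $e^{-O(qrL)}$.
2. For $h\le r$, $\tau_h\in[\eta^2,2\eta^2]$. For $h>r$, $\tau_h\le2\eta^2$. This has probability at least $(\gamma\eta^2/8)^r\eta^{2q}=e^{-O(qrL)}$.
3. Every entry of $B$ is within $\eta$ of the corresponding entry of $B_0$.

Given condition 2, each zero entry of $B_0$ meets condition 3 with probability at least $1-2\eta$, so all of them do with probability at least $1/2$. Each nonzero entry requires $\xi_{jh}$ to lie in an interval of length at least one inside $[-e^{9L},e^{9L}]$, which has probability $e^{-O(L)}$. The three conditions thus hold with probability $e^{-O(RL)}$.

When they hold, $\|A\|_F\le2q$. Since $C-C_0=(B-B_0)A^{\mathrm T}+B_0(A-A_0)^{\mathrm T}$, and only the first $r$ columns of $B_0$ are nonzero,
$$\|\Delta\|_F\le\sqrt{np}\,\big(2q\eta\sqrt{pq}+Tq\eta\sqrt{pq}\big)\le1 .\qquad∎$$

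The following change of measure adapts the argument that Ghosal et al. (2000) use for sets of small prior mass.

**Lemma S3.** *Under the conditions of Lemma S2, every event $E$ concerning the data and the parameters satisfies*
$$\mathbb P(E)\le e^{-K}+e^{2K}\int_E e^{-\alpha(1-\alpha)\|\Delta\|_F^2/2}\,d\mathbb Q\le e^{-K}+e^{2K}\mathbb Q(E).$$

*Proof.* The posterior density relative to $\Pi$ is $D_n^{-1}\exp\{\alpha\langle Z,\Delta\rangle-\alpha\|\Delta\|_F^2/2\}$, where $D_n$ is the normalizing constant. Let $\bar\Delta$ be the prior mean of $\Delta$ given $\|\Delta\|_F\le1$. Lemma S2 and Jensen's inequality give
$$D_n\ge\exp\{-K+\alpha\langle Z,\bar\Delta\rangle-1/2\}.$$
With probability at least $1-e^{-K}$ we have $\langle Z,\bar\Delta\rangle\ge-\sqrt{2K}$, and then $D_n\ge e^{-2K}$. The numerator equals $e^{-\alpha(1-\alpha)\|\Delta\|_F^2/2}$ times the density of $\mathrm N(\alpha\Delta,I)$ relative to $\mathrm N(0,I)$. Integrating over $E$ proves the claim. ∎

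## S.3 Column selection

The last lemma uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

**Lemma S4.** *Let $u_1,\dots,u_q\in\mathbb R^n$, and let $P$ be an orthogonal projection of rank $d\ge1$. There is a set $\mathcal T$ with $|\mathcal T|\le2d(1+\log_2q)$ such that*
$$\sum_h\operatorname{dist}\{u_h,\operatorname{span}(u_g:g\in\mathcal T)\}^4\le32\sum_h\|(I-P)u_h\|^4 .$$

*Proof.* Order the vectors so that $\beta_h=\|(I-P)u_h\|$ is nonincreasing. Split the indices into blocks $2^l\le h<2^{l+1}$, and consider one block, writing $\beta=\beta_{2^l}$. If its vectors span at most $2d$ dimensions, select a basis among them. Otherwise select $2d$ of them spanning the largest volume.

In the second case, let $u_h$ be a vector of the block at distance $\delta>0$ from the selected span. Let $\Gamma$ be the Gram matrix of $u_h$ and the $2d$ selected vectors. By Cramer's rule and maximality of the volume, the largest diagonal entry of $\Gamma^{-1}$ is the one indexed by $h$, and it equals $\delta^{-2}$. By the Eckart–Young theorem, the $d+1$ smallest eigenvalues of $\Gamma$ sum to at most $(2d+1)\beta^2$. Hence
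$$(2d+1)\delta^{-2}\ge\operatorname{tr}\Gamma^{-1}\ge\frac{(d+1)^2}{(2d+1)\beta^2},$$
which gives $\delta\le2\beta$.

Let $\mathcal T$ be the union of the selections over all blocks. The left side in the lemma is then at most $16\sum_l2^l\beta_{2^l}^4\le32\sum_h\beta_h^4$. ∎
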